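\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\bar E}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Limit payoffs and the value of monitoring in irreducible stochastic games without full dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In finite irreducible stochastic games with public monitoring, the known characterization of limit perfect public equilibrium (PPE) payoffs assumes that an endogenous set of payoffs has full dimension. So does the monotonicity of the limit in the weighted garbling order. We show that this assumption can be removed for generic payoffs, but not for all payoffs. For every irreducible transition law, every monitoring structure, and every payoff function outside a closed null set, the PPE payoff set converges as the discount factor tends to one. The limit is obtained in finitely many rounds of score maximization, is unaffected by public randomization, and is monotone in the weighted garbling order. With action-independent transitions, no payoff function has to be excluded. We then construct an irreducible game in which a Blackwell improvement of monitoring shrinks the limit set from a segment to a point. We also construct irreducible games in which the limit does not exist: one with two players and no public randomization, and one with three players, with or without it.
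\end{abstract}

\noindent\textbf{Keywords:} Full dimensionality, imperfect monitoring, perfect public equilibrium, stochastic games, weighted garbling

\noindent\textbf{JEL Classification Numbers:} C72, C73

\section{Introduction}

This paper asks what patient players can achieve in an irreducible stochastic game with public monitoring, and whether better monitoring lets them achieve more. Irreducibility makes the initial state asymptotically irrelevant. One might therefore expect the answers to be those known for repeated games, where the PPE payoff set always has a limit and the limit is monotone in the quality of monitoring.

The existing answers are conditional. H\"orner, Sugaya, Takahashi and Vieille (2011, henceforth HSTV) define a set $\HH$ by a family of programs and prove that PPE payoffs converge to it, \emph{provided that $\HH$ has nonempty interior}. Under the same proviso, Kim and Obara (2023) prove that the limit expands when monitoring improves in the weighted garbling order. The proviso is not a genericity condition. When monitoring is noisy it can fail on an open set of payoff functions, and $\HH$ can then be strictly larger than the limit (Example \ref{ex:open}). Noisy environments are also the ones in which a comparison of monitoring structures has the most to say.

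Our first main result removes the proviso for generic payoffs. Fix any irreducible transition law and any monitoring structure. Theorem \ref{thm:limit} shows that, outside a closed null set of payoff functions, the PPE payoff set converges, and that the limit is the same with and without public randomization. To compute it, one centers payoffs at a stationary equilibrium and solves the HSTV programs in a decreasing sequence of subspaces. A further condition, satisfied for instance by perfect monitoring with full-support transitions, gives the same result generically within classes such as common-interest or zero-sum games. If transitions are action-independent, the result holds for all payoffs. In each of these cases the limit is monotone in the weighted garbling order (Theorem \ref{thm:mono}).

Our second main result is that the exceptional set cannot be eliminated. Theorem \ref{thm:reversal} gives an irreducible two-player game in which a strict Blackwell improvement of monitoring destroys every limit payoff but the worst. Theorem \ref{thm:nolimit} gives irreducible games whose PPE payoff sets do not converge at all. Two players suffice without public randomization, and three suffice with it. Thus asymptotic independence of the initial state implies neither the existence of a limit nor its monotonicity.

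Both results turn on one difference between repeated and stochastic games. In a repeated game, if $\HH$ lies in a hyperplane, then so do the equilibrium payoffs at every discount factor. In a stochastic game the equilibrium payoff sets may keep a thickness of order $1-\delta$ across that hyperplane. This thickness vanishes in the limit, but it is of the same order as the gain from a deviation, so it can support incentives. Our counterexamples have it at some states and not at others. The main step toward the positive result shows that this is nongeneric: for generic payoffs and high $\delta$, the equilibrium payoff sets with public randomization at different states have \emph{exactly} parallel affine hulls.

\bigskip
\noindent\textbf{Related Literature}
\medskip

The closest papers are HSTV, Kim and Obara (2023), and Fudenberg, Levine and Takahashi (2007). The last of these characterizes limit PPE payoffs in repeated games without any dimension condition, by iterating the algorithm of Fudenberg and Levine (1994) in successively smaller affine spaces. Our algorithm combines that iteration with the programs of HSTV, and our Lemmas \ref{lem:lower} and \ref{lem:upper} adapt HSTV's two bounds. What is new is the proof that the iteration is generically valid in stochastic games, together with the examples in which no such characterization holds. The folk theorems of Dutta (1995) and Fudenberg and Yamamoto (2011) impose dimension or asymmetry conditions on payoffs. H\"orner, Takahashi and Vieille (2014) give a dual description of $\HH$.

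On the value of monitoring, Kandori (1992) proves monotonicity in the Blackwell order for repeated games. Kim (2019) shows that it fails in stochastic games at a fixed discount factor, because the next state limits the rewards that are available. Kim and Obara (2023) restore it in the limit under full dimensionality. The proof of Theorem \ref{thm:mono} uses their transformation of continuation payoffs. Theorem \ref{thm:reversal} shows that Kim's obstruction can survive in the limit.

Renault and Ziliotto (2020) give the first stochastic games whose equilibrium payoff sets diverge. Their examples rely on absorbing states, and the divergence disappears under public randomization. We borrow from them the idea of a veto stage that tests whether a given continuation payoff is attainable. Oscillation caused by a geometric grid of attainable values appears in Ziliotto (2016). To our knowledge, no irreducible example was known. Our genericity arguments are in the tradition of Harsanyi (1973), Blume and Zame (1994), and Doraszelski and Escobar (2010).

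Section \ref{sec:model} sets up the model and Section \ref{sec:alg} defines the algorithm. Section \ref{sec:limit} characterizes the limit, and Section \ref{sec:mono} compares monitoring structures. Section \ref{sec:counter} contains the counterexamples, and Section \ref{sec:conc} concludes. The remaining proofs are in the Appendix.

\section{Model}\label{sec:model}

There are $N$ players, a finite set $S$ of publicly observed states, and finite action sets $A_i$, with $A=\prod_iA_i$. (State-dependent action sets are accommodated by duplicating actions.) The payoff function is $u:A\times S\to\R^N$, and $\|u\|=\max_{a,s}|u(a,s)|$, where $|\cdot|$ is the Euclidean norm. When $a$ is played at $s$, the next state $t$ is drawn from $q(\cdot|s,a)$. The monitoring structure $\Pi=(Y,f)$ then draws a public signal from the finite set $Y$ according to $f(\cdot|t,s,a)$. We write $p(t,y|s,a)=q(t|s,a)f(y|t,s,a)$.

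Let $E^\delta(s;u)$ be the set of average discounted PPE payoffs from state $s$, with mixed actions allowed and $\delta\in(0,1)$. Let $\Eb^\delta(s;u)\supseteq E^\delta(s;u)$ be the corresponding set when each period begins with a public randomization. Limits of sets are in the Hausdorff distance.

A vector is \emph{generated} at $s$ by $(\alpha,w)$ if it is the payoff of a Nash equilibrium $\alpha$ of the one-shot game $(1-\delta)u(\cdot,s)+\delta\sum_{t,y}p(t,y|s,\cdot)w(t,y)$. We use the one-shot deviation principle, the existence of stationary equilibria (Fink, 1964), and the standard recursive characterization (Abreu, Pearce and Stacchetti, 1990). The latter says that $\Eb^\delta(s;u)$ is compact and is the convex hull of the vectors generated at $s$ with $w(t,y)\in\Eb^\delta(t;u)$.

\begin{assumption}\label{ass:irr}
Every pure Markov strategy profile induces an irreducible chain on $S$.
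\end{assumption}

Mixed Markov profiles then induce irreducible chains as well. We maintain Assumption \ref{ass:irr} unless we say otherwise.

For a function $h$ on $S$ and functions $x_s$ on $S\times Y$, put
\[
(qh)(a,s)=\sum_tq(t|s,a)h(t),\qquad (px)(a,s)=\sum_{t,y}p(t,y|s,a)x_s(t,y).
\]
Constants and functions of $s$ are also regarded as functions of $(a,s)$. Fix a state $s_0$.

\begin{defn}[Anchor]
An \emph{anchor} of $u$ is a pair $g\in\R^N$, $h:S\to\R^N$ with $h(s_0)=0$ such that, for the \emph{centered payoff}
\[
r=u+qh-h-g,
\]
each one-shot game $r(\cdot,s)$ has a Nash equilibrium with payoff vector $0$.
\end{defn}

An anchor lists the long-run average payoff and the relative values of a stationary equilibrium of the undiscounted game. The next lemma collects some elementary facts.

\begin{lem}\label{lem:basic}
There is $\tau<\infty$, depending only on $q$, that bounds the expected time to reach any state under any strategy profile. Moreover:
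\begin{enumerate}
\item[(i)] The distance between $\Eb^\delta(s;u)$ and $\Eb^\delta(t;u)$ is at most $2\tau\|u\|(1-\delta)$.
\item[(ii)] Every $u$ has an anchor. If $u$ takes values in a linear subspace $V$, so does every anchor of $u$.
\item[(iii)] For any $u',g,h$, if $u=u'+(1-\delta)qh$ and $r=u'+qh-h-g$, then
\[
E^\delta(s;u)=g+(1-\delta)h(s)+E^\delta(s;r),
\]
and likewise for $\Eb^\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

\section{Score Maximization in a Subspace}\label{sec:alg}

\subsection{The Algorithm}

Let $r$ be any payoff function and $L\subseteq\R^N$ a linear subspace. An \emph{$L$-scheme} for $r$ is a triple $(v,\alpha,x)$ with $v\in L$ and all $x_s(t,y)\in L$ such that, at every $s$, the mixed profile $\alpha_s$ is a Nash equilibrium of $(r+px)(\cdot,s)$ with payoff $v$. For $\lambda\in\R^N$, the scheme is \emph{$\lambda$-feasible} if some $\psi:S\to\R$ satisfies
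\begin{equation}\label{eq:feas}
\lambda\cdot x_s(t,y)\le\psi(t)-\psi(s)\qquad\text{for all }s,t,y.
\end{equation}
Let $k_L(\lambda;r)$ be the supremum of $\lambda\cdot v$ over $\lambda$-feasible $L$-schemes, with $\sup\emptyset=-\infty$. Define
\[
\HH_L(r)=\{v\in L:\ \lambda\cdot v\le k_L(\lambda;r)\text{ for all }\lambda\in\R^N\}.
\]
Only the projection of $\lambda$ on $L$ matters, and $\HH_L(r)$ increases with $L$. Averaging \eqref{eq:feas} under the invariant distribution of $\alpha$ shows that $\lambda\cdot v$ is at most the long-run average of $\lambda\cdot r$ under $\alpha$. Hence $\HH_L(r)$ is a compact convex subset of the convex hull of $r(A\times S)$.

Now take an anchor $(g,h)$ of $u$ with centered payoff $r$. There is a scheme with $v=0$ and $x=0$, so $0\in\HH_L(r)$ for every $L$. Set
\[
L^0=\R^N,\qquad L^{n+1}=\spn\HH_{L^n}(r).
\]
This sequence decreases and, after at most $N$ steps, stops at a subspace $L^*$. The output of the algorithm is
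\[
Q=g+\HH_{L^*}(r).
\]
The set $\HH_{L^*}(r)$ has nonempty interior in $L^*$. By induction on $n$,
\begin{equation}\label{eq:largest}
L=\spn\HH_L(r)\quad\Longrightarrow\quad L\subseteq L^*.
\end{equation}

A function $\psi$ satisfying \eqref{eq:feas} exists exactly when $\lambda\cdot x$ has a nonpositive sum along every cycle of states, which is HSTV's constraint. Adding $h(t)-h(s)$ to $x_s(t,y)$ leaves these sums unchanged. The first round therefore returns their set: $g+\HH_{L^0}(r)=\HH$.

\subsection{Example}

Later rounds are needed on an open set of payoff functions.

\begin{example}\label{ex:open}
A seller (player 1) works or shirks, and a buyer (player 2) buys or passes. There are two states, good and bad, and no signals. The next state is bad with probability $3/8$ after work and $1/2$ after shirking. Let $u$ be any payoff function that is close enough, at both states, to
\[
\begin{array}{c|cc}
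&\text{buy}&\text{pass}\\\hline
\text{work}&1,\,1&-1,\,0\\
\text{shirk}&2,\,-1&0,\,0
\end{array}
\]
The stationary profile (shirk, pass) gives an anchor whose centered payoff $r$ is close to this matrix and vanishes at (shirk, pass). In every scheme the buyer plays a myopic best reply.

For $\lambda=(1,0)$, consider a state maximizing $\psi$, where the seller's increments are nonpositive. Let $W$ and $W'$ be his payoffs in $r+px$ from working and shirking there. If he works with positive probability, then
\[
v_1\le 4W-3W'=4r_1(\text{work},\alpha_2)-3r_1(\text{shirk},\alpha_2)+x_1(\text{good})<0 .
\]
Otherwise (shirk, pass) is played and $v_1\le0$. For $\lambda=(-1,0)$, his increments are nonnegative at some state, so $v_1\ge0$ because he can shirk. Hence $\HH_{L^0}(r)\subseteq\{v_1=0\}$.

If $\lambda_2\neq0$, we can choose the seller's increments to make him indifferent, and then choose the buyer's so that \eqref{eq:feas} holds with equality. So any stationary profile in which the buyer best responds attains its long-run average score. This applies to (work, buy), with average near $(1,1)$, and to ($\frac13$work${}+\frac23$shirk, pass), with average near $(-\frac13,0)$. Thus $\HH_{L^0}(r)$ contains a point near $(0,\frac14)$, and $\HH$ is a nondegenerate vertical segment. In the second round the seller's increments are zero, so only (shirk, pass) can be played. Hence $Q=\{g\}\subsetneq\HH$.
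\end{example}

\section{The Limit PPE Payoff Set}\label{sec:limit}

\subsection{Main Result}

A property holds for \emph{generic} $u$ in a linear space if it holds outside a closed semialgebraic subset of measure zero in that space. The transition law and the monitoring structure are fixed and need not be generic. The exceptional set may depend on them.

Call a transition $(s,t)$ \emph{neutral} if there are $\omega:Y\to[0,1]$ and $\theta>0$ with $\sum_y\omega(y)p(t,y|s,a)=\theta$ for all $a$. One part of the theorem uses the following condition.

\begin{assumption}\label{ass:neutral}
The neutral transitions form a strongly connected graph on $S$.
\end{assumption}

This holds for irreducible action-independent transitions, with $\omega=1$. It also holds under perfect monitoring if the support of $q(\cdot|s,a)$ does not depend on $a$, with $\omega(a)$ proportional to $1/q(t|s,a)$.

\begin{thm}\label{thm:limit}
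Suppose that Assumption \ref{ass:irr} holds. In each of the following cases, $Q$ does not depend on the anchor, and
\[
\lim_{\delta\to1}E^\delta(s;u)=\lim_{\delta\to1}\Eb^\delta(s;u)=Q\qquad\text{for all }s\in S.
\]
\begin{enumerate}
\item[(i)] $u$ is generic in $(\R^N)^{A\times S}$.
\item[(ii)] Assumption \ref{ass:neutral} holds, $V\subseteq\R^N$ is a linear subspace, and $u$ is generic in $V^{A\times S}$.
\item[(iii)] The transition law is action-independent and $u$ is arbitrary.
\end{enumerate}
\end{thm}

Part (ii) covers classes in which low dimension is built in, such as games between teams whose members share a payoff. Part (iii) extends to reducible chains.

\begin{cor}\label{cor:exo}
Let $q$ be action-independent but not necessarily irreducible. Let $\mu(C|s)$ be the probability of entering the recurrent class $C$ from $s$, and let $Q_C$ be the output of the algorithm on $C$. For every $u$, both $E^\delta(s;u)$ and $\Eb^\delta(s;u)$ converge to $\sum_C\mu(C|s)Q_C$.
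\end{cor}

\begin{proof}
Up to $O(1-\delta)$, an equilibrium payoff equals the expected continuation payoff on entering a recurrent class. Each $Q_C$ is convex, so Theorem \ref{thm:limit}(iii) gives the upper bound. For the lower bound, play stage-game equilibria before entry and let the continuation equilibrium depend only on the entry state.
\end{proof}

\subsection{Two Bounds and Parallel Payoff Sets}

The proof of Theorem \ref{thm:limit} has three ingredients. The first is a lower bound in which the game and the subspace may move with $\delta$. We identify a subspace with its orthogonal projection matrix. Balls are closed, and the only ball of $\{0\}$, of any radius, is $\{0\}$.

\begin{lem}\label{lem:lower}
Suppose that $L_\delta\to L$ as $\delta\to1$, and that every $L$-scheme for $r$ is a limit of $L_\delta$-schemes for $r_\delta$. Let the ball of $L$ with center $c$ and radius $\rho>0$ lie in the interior of $\HH_L(r)$ relative to $L$. Let $c_\delta$ be the projection of $c$ on $L_\delta$. For $\delta$ near $1$, the ball of $L_\delta$ with center $c_\delta$ and radius $\rho$ lies in $E^\delta(s;r_\delta)$ for every $s$.
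\end{lem}

The second is an upper bound. It applies once all equilibrium payoffs are known to lie in $L$.

\begin{lem}\label{lem:upper}
Suppose that $\Eb^\delta(s;r)\subseteq L$ for all $s$. Then $\bigcap_s\Eb^\delta(s;r)\subseteq\HH_L(r)$. If this intersection contains a ball of $L$ of radius $\rho>0$, then every point of every $\Eb^\delta(s;r)$ is within $4\tau\|r\|^2(1-\delta)/\rho$ of $\HH_L(r)$.
\end{lem}

\begin{proof}[Proof of Lemmas \ref{lem:lower} and \ref{lem:upper}]
See Appendices \ref{app:lower} and \ref{app:upper}.
\end{proof}

The third ingredient has no counterpart in repeated games. Note that $0\in E^\delta(s;r)$ whenever $r$ is the centered payoff of an anchor.

\begin{prop}\label{prop:parallel}
\begin{enumerate}
\item[(i)] For generic $u\in(\R^N)^{A\times S}$, every centered payoff $r$ of $u$, and every $\delta$, the sets $\Eb^\delta(s;r)$, $s\in S$, span the same subspace.
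\item[(ii)] Under Assumption \ref{ass:neutral}, take any $u$ and $\delta$, and let $b(s)$ be the payoffs of a stationary equilibrium. There is $\kappa>0$ such that
\[
\kappa\,\big(\Eb^\delta(t;u)-b(t)\big)\subseteq\Eb^\delta(s;u)-b(s)\qquad\text{for all }s,t.
\]
\end{enumerate}
\end{prop}

\begin{proof}
For (i), see Appendix \ref{app:parallel}. For (ii), let $(s,t)$ be neutral and $w\in\Eb^\delta(t;u)$. At $s$, play the stationary action profile, with continuation $b(t)+\omega(y)(w-b(t))$ after $(t,y)$ and $b(t')$ after any other state $t'$. This adds the constant $\delta\theta(w-b(t))$ to the one-shot game, so $b(s)+\delta\theta(w-b(t))\in\Eb^\delta(s;u)$. Now compose along paths of neutral transitions. One $\kappa$ works for all pairs because the translated sets are convex and contain $0$.
\end{proof}

The idea behind (i) is to differentiate equilibrium payoffs at $s$ with respect to continuation payoffs at $t$. The resulting matrices map the span at $t$ into the span at $s$, and for generic payoffs this forces all the spans to coincide. The difficulty is that the one-shot games $r(\cdot,s)$ are endogenous. They can have a continuum of equilibria even for generic $u$, as when a single player mixes at $s$.

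\subsection{Proof of Theorem \ref{thm:limit}}

We use the following facts from semialgebraic geometry (Bochnak, Coste and Roy, 1998).
\begin{itemize}
\item Sets defined by first-order formulas in polynomial inequalities are semialgebraic. A semialgebraic correspondence with nonempty values has a semialgebraic selection, and a semialgebraic function is continuous at generic points.
\item For a semialgebraic correspondence and a generic point $u$, every element of the value at $u$ extends to a continuous selection near $u$. This follows from Hardt's triviality theorem.
\item A locally bounded semialgebraic correspondence with nonempty compact values is Hausdorff continuous at generic points (Blume and Zame, 1994; Daniilidis and Pang, 2011).
\end{itemize}

\begin{proof}[Proof of parts (i) and (ii)]
Put $V=\R^N$ in case (i), and let $\mathcal U=V^{A\times S}$. A \emph{frame} of $u\in\mathcal U$ is a triple $(g,h,L)$, with $g\in V$, $h:S\to V$, $h(s_0)=0$ and $L\subseteq V$, such that $\HH_L(u+qh-h-g)$ has nonempty interior in $L$. Every anchor, together with its $L^*$, is a frame. The set of frames depends semialgebraically on $u$. Select semialgebraically a frame $(g(u),h(u),L(u))$ that maximizes $\dim L$, and write $r(u)=u+qh(u)-h(u)-g(u)$.

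For generic $u$ the following hold.
\begin{enumerate}
\item[(a)] The selection is continuous near $u$. In particular, $\dim L(\cdot)$ is constant near $u$.
\item[(b)] Every $L(u)$-scheme for $r(u)$ extends to a continuous family of $L(u')$-schemes for $r(u')$, for $u'$ near $u$.
\item[(c)] The correspondence $u'\mapsto\HH_{L(u')}(r(u'))$ is continuous at $u$.
\item[(d)] Every anchor of $u$ extends to a continuous family of anchors near $u$.
\item[(e)] In case (i), the conclusion of Proposition \ref{prop:parallel}(i) holds for all $u'$ near $u$.
\end{enumerate}
Fix such a $u$, and let $K=g(u)+\HH_{L(u)}(r(u))$.

\medskip
\emph{Step 1: discounting as a perturbation of payoffs.} For $\delta$ near $1$, the map $u'\mapsto u-(1-\delta)qh(u')$ sends a small ball of $\mathcal U$ around $u$ continuously into itself. By Brouwer's theorem it has a fixed point $u_\delta$, and $u_\delta\to u$. Write $g_\delta,h_\delta,L_\delta,r_\delta$ for the selection at $u_\delta$. Lemma \ref{lem:basic}(iii) gives
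\begin{equation}\label{eq:shift}
E^\delta(s;u)=g_\delta+(1-\delta)h_\delta(s)+E^\delta(s;r_\delta),
\end{equation}
and likewise for $\Eb^\delta$.

Let $(g^*,h^*)$ be any anchor of $u$. Applying the same argument to the family in (d), we obtain payoff functions $u^*_\delta\to u$, with anchors $(g^*_\delta,h^*_\delta)\to(g^*,h^*)$ and centered payoffs $r^*_\delta$, such that
\begin{equation}\label{eq:shiftstar}
\Eb^\delta(s;u)=g^*_\delta+(1-\delta)h^*_\delta(s)+\Eb^\delta(s;r^*_\delta).
\end{equation}

\emph{Step 2: the lower bound.} By (a) and (b), Lemma \ref{lem:lower} applies to $(r_\delta,L_\delta)$. By \eqref{eq:shift}, every point in the relative interior of $K$ is a limit of points of $E^\delta(s;u)$. Since $K$ is compact and convex, the distance from $v$ to $E^\delta(s;u)$ tends to zero uniformly over $v\in K$. The lemma also shows that $\bigcap_sE^\delta(s;r_\delta)$ contains a ball of $L_\delta$ of fixed radius for all $\delta$ near $1$.

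\medskip
\emph{Step 3: there are no further directions.} For $\delta$ near $1$, the affine hulls of the sets $\Eb^\delta(s;u)$ are translates of a single subspace $M_\delta\subseteq V$. In case (i) this follows from (e) and \eqref{eq:shiftstar}. In case (ii) it follows from Proposition \ref{prop:parallel}(ii).

By Lemma \ref{lem:basic}(i), we can pick $b_\delta(s)$ in the relative interior of $\Eb^\delta(s;u)$ so that $b_\delta(s)-b_\delta(s_0)\to0$. Set
\[
g'=b_\delta(s_0),\quad h'=\frac{b_\delta-g'}{1-\delta},\quad u'=u-(1-\delta)qh',\quad r'=u'+qh'-h'-g'.
\]
By Lemma \ref{lem:basic}(iii), $\Eb^\delta(s;r')=\Eb^\delta(s;u)-b_\delta(s)$, which is a neighborhood of $0$ in $M_\delta$. By Lemma \ref{lem:upper}, $(g',h',M_\delta)$ is therefore a frame of $u'$. Since $u'\to u$, maximality and (a) give $\dim M_\delta\le\dim L(u')=\dim L_\delta$.

Thus $\Eb^\delta(s;r_\delta)$ has dimension at most $\dim L_\delta$. By Step 2 it contains a ball of $L_\delta$. Hence
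\begin{equation}\label{eq:flat}
\Eb^\delta(s;r_\delta)\subseteq L_\delta\qquad\text{for all }s.
\end{equation}

\emph{Step 4: the upper bound.} By \eqref{eq:flat}, Step 2 and Lemma \ref{lem:upper}, every point of $\Eb^\delta(s;r_\delta)$ is within $O(1-\delta)$ of $\HH_{L_\delta}(r_\delta)$. By (c), \eqref{eq:shift} and Step 2, both $E^\delta(s;u)$ and $\Eb^\delta(s;u)$ converge to $K$.

\medskip
\emph{Step 5: $K=Q$.} Write $g,h,L,r$ for the selection at $u$, and $r^*$ for the centered payoff of $(g^*,h^*)$. Since $0\in\Eb^\delta(s;r^*_\delta)$, equations \eqref{eq:shift}--\eqref{eq:flat} give
\[
g^*_\delta-g_\delta+(1-\delta)\big(h^*_\delta(s)-h_\delta(s)\big)\in L_\delta .
\]
Taking $s=s_0$ shows that $g^*_\delta-g_\delta\in L_\delta$, and hence that $h^*_\delta(s)-h_\delta(s)\in L_\delta$ for all $s$. In the limit, $g^*-g\in L$, and $e=h^*-h$ takes values in $L$.

Replace $v$ by $v-(g^*-g)$ and $x_s(t,y)$ by $x_s(t,y)-e(t)+e(s)$. This is a bijection from $\lambda$-feasible $L$-schemes for $r$ to those for $r^*$. So $K=g^*+\HH_L(r^*)$, and $\HH_L(r^*)$ spans $L$. By \eqref{eq:largest}, $L$ is contained in the subspace $L^*$ computed from $r^*$. Since $(g^*,h^*,L^*)$ is a frame, maximality gives $L=L^*$. Thus $K=Q$ for every anchor.
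\end{proof}

\begin{proof}[Proof of part (iii)]
Take any anchor, with centered payoff $r$. The difference $u-r$ is a function of the state with invariant mean $g$. Since the state process is exogenous, the equilibrium payoff sets of $u$ are those of $r$ translated by vectors that converge to $g$.

Apply Proposition \ref{prop:parallel}(ii) to $r$ with $b=0$. The sets $\Eb^\delta(s;r)$ and their intersection all span the same subspace $M_\delta$. By Lemma \ref{lem:upper}, $\HH_{M_\delta}(r)$ spans $M_\delta$, so $M_\delta\subseteq L^*$ by \eqref{eq:largest}. Lemmas \ref{lem:lower} and \ref{lem:upper}, with the constant data $(r,L^*)$, now give convergence to $\HH_{L^*}(r)$.
\end{proof}

\section{Monotonicity of the Limit PPE Payoff Set}\label{sec:mono}

Consider two environments $(q,\Pi)$ and $(q',\Pi')$, with joint distributions $p$ and $p'$.

\begin{defn}[Kim and Obara, 2023]
$p$ is a \emph{weighted garbling} of $p'$ if there are weights $\gamma_s^{t',y'}\ge0$ and distributions $\phi_s(\cdot|t',y')\in\Delta(S\times Y)$ such that
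\[
p(t,y|s,a)=\sum_{t',y'}\gamma_s^{t',y'}\phi_s(t,y|t',y')\,p'(t',y'|s,a)\qquad\text{for all }s,a,t,y.
\]
If all weights equal $1$, then $p$ is a \emph{joint} (Blackwell) garbling of $p'$.
\end{defn}

\begin{thm}\label{thm:mono}
Let $q$ and $q'$ satisfy Assumption \ref{ass:irr} and have the same invariant distribution under each pure Markov profile, as they do when $q=q'$. Let $p$ be a weighted garbling of $p'$. In each of the following cases, both limit PPE payoff sets exist from every initial state, and the limit under $(q,\Pi)$ is contained in the limit under $(q',\Pi')$.
\begin{enumerate}
\item[(i)] $u$ is generic in $(\R^N)^{A\times S}$.
\item[(ii)] Both environments satisfy Assumption \ref{ass:neutral}, and $u$ is generic in $V^{A\times S}$ for a linear subspace $V$.
\item[(iii)] Both transition laws are action-independent and $u$ is arbitrary.
\end{enumerate}
In case (iii) with $q=q'$, irreducibility can be dropped.
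\end{thm}

\begin{proof}
We first show that for every $\psi:S\to\R$ there is $\psi'$ with
\begin{equation}\label{eq:cob}
q'\psi'-\psi'=q\psi-\psi .
\end{equation}
(This fact also underlies Kim and Obara's comparison of transition laws.) The right side has invariant mean zero under every pure Markov profile. So we can solve \eqref{eq:cob} along one such profile. The difference between the two sides then vanishes along that profile, and has mean zero under every other. Changing the profile at a single state, which has positive invariant probability, shows that the difference vanishes everywhere.

By \eqref{eq:cob}, an anchor $(g,h)$ under $q$ yields an anchor $(g,h')$ under $q'$ with the same centered payoff $r$. Let $\lambda\in L$ be a unit vector, and let $(v,\alpha,x)$ be an $L$-scheme under $p$ that satisfies \eqref{eq:feas} with $\psi$. Then
\[
z_s(t,y)=x_s(t,y)-(\psi(t)-\psi(s))\lambda
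\]
lies in $L$ and satisfies $\lambda\cdot z_s(t,y)\le0$. Following Kim and Obara, put
\[
x'_s(t',y')=(\psi'(t')-\psi'(s))\lambda+\gamma_s^{t',y'}\sum_{t,y}\phi_s(t,y|t',y')z_s(t,y).
\]
This vector lies in $L$ and satisfies \eqref{eq:feas} with $\psi'$. Moreover, $p'x'=(q\psi-\psi)\lambda+pz=px$. So $(v,\alpha,x')$ is a $\lambda$-feasible $L$-scheme under $p'$.

It follows that $\HH_L(r)$ is weakly larger under $p'$ for every $L$. By \eqref{eq:largest} the same is true of $L^*$, and hence of $Q$. Now apply Theorem \ref{thm:limit} to both environments. For the last assertion, apply the result on each recurrent class and use Corollary \ref{cor:exo}.
\end{proof}

\section{Nongeneric Payoffs}\label{sec:counter}

\subsection{Failure of Monotonicity and of Convergence}

When actions affect transitions, genericity cannot be dropped from either theorem. By Lemma \ref{lem:basic}(i) and its proof, the equilibrium payoff sets in the games below are asymptotically independent of the initial state.

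\begin{thm}\label{thm:reversal}
There is a two-player, three-state game satisfying Assumption \ref{ass:irr}, and two monitoring structures for it, with the following properties. The distribution $p$ is a joint garbling of $p'$, but not conversely. From every state, with or without public randomization, the limit PPE payoff set is $\{0\}\times[0,3/23]$ under $\Pi$ and $\{(0,0)\}$ under $\Pi'$.
\end{thm}

\begin{thm}\label{thm:nolimit}
There are games satisfying Assumption \ref{ass:irr}, with no public signal other than the state, that have the following properties.
\begin{enumerate}
\item[(i)] In a two-player, four-state game, $E^\delta(s;u)$ has no limit as $\delta\to1$ for any $s$.
\item[(ii)] In a three-player, five-state game, neither $E^\delta(s;u)$ nor $\Eb^\delta(s;u)$ has a limit as $\delta\to1$ for any $s$.
\end{enumerate}
\end{thm}

\subsection{A State That Resets Continuation Payoffs}

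In this section, \emph{total} payoffs are average payoffs divided by $1-\delta$. The last player is called the \emph{broker}. Her actions affect neither states nor signals, so in a PPE she plays myopic best replies. The building block is the following one-shot game.

\begin{lem}\label{lem:hedge}
A player chooses $j\in\{1,2\}$ and receives $a+j(\beta+d)$, where $a,d\in\R$. The broker chooses $\beta\in\{-C,C\}$, where $C>0$, and receives $(3/2-j)\beta$. The player's equilibrium payoff is $a$ if $|d|\le C$, is $a+2(d-C)$ if $d>C$, and is $a+d+C$ if $d<-C$. If $|d|<C$, the unique equilibrium has $\mathbb E\beta=-d$ and $j$ uniform, and the broker gets $0$.
\end{lem}

\begin{proof}
If $\mathbb E\beta+d>0$, then $j=2$, so $\beta=-C$ and $d>C$. If $\mathbb E\beta+d<0$, then $j=1$, so $\beta=C$ and $d<-C$. Otherwise $\mathbb E\beta=-d$, so $|d|\le C$ and the payoff is $a$. When $|d|<C$ the broker mixes, which requires $\mathbb Ej=3/2$.
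\end{proof}

Take a game with players $1,\dots,n$ and a broker on states $S'\cup\{\mathsf R\}$. Suppose that the expected time to reach $\mathsf R$ from $S'$ is bounded over all strategies. Let $\bar u$ bound each player's expected undiscounted sum of absolute payoffs before $\mathsf R$ is reached, and let $C>\bar u$. We specify play at $\mathsf R$ as follows.
\begin{itemize}
\item Each player $i\le n$ chooses $j_i\in\{1,2\}$, and the broker chooses $(\beta_i)_i\in\{-C,C\}^n$.
\item Player $i$ receives $j_i\beta_i$, and the broker receives $\sum_i(3/2-j_i)\beta_i$.
\item With probability $2^{-n-1}\prod_ij_i$ the next state is drawn uniformly from $S'$. Otherwise it is $\mathsf R$. There is no signal.
\end{itemize}
The resulting game satisfies Assumption \ref{ass:irr}.

\begin{lem}\label{lem:reset}
In every PPE, with or without public randomization, at every visit to $\mathsf R$ each player $i\le n$ has continuation payoff $0$ and mixes uniformly, and the broker's expected current payoff is $0$. Conversely, take equilibria, one from each state of $S'$, of the game that stops at $\mathsf R$ with terminal payoff $0$. There is a PPE in which they are played on every excursion from $\mathsf R$.
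\end{lem}

\begin{proof}
Let $\mu<\infty$ be the supremum of the absolute value of player $i$'s total equilibrium payoff at $\mathsf R$. At $\mathsf R$ he faces the game of Lemma \ref{lem:hedge} with
\[
a=\delta w(\mathsf R),\qquad d=\delta\theta(\bar w-w(\mathsf R)),\qquad\theta=2^{-n-1}\prod_{l\ne i}\mathbb Ej_l\le\tfrac14 .
\]
Here $w$ is his total continuation payoff and $\bar w$ is its average over $S'$, so $|\bar w|\le\mu+\bar u$. We have $|a|\le\delta\mu$. For $j=1,2$, the number $a+jd$ is $\delta$ times a convex combination of $w(\mathsf R)$ and $\bar w$, so $|a+jd|\le\delta(\mu+\bar u)$.

If $d>C$, his payoff lies in $[a,\ \delta(\mu+\bar u)-2C]$. If $d<-C$, it lies in $[C-\delta(\mu+\bar u),\ a]$. Otherwise it is $a$. In all cases it lies in $[-\delta\mu,\delta\mu]$. Hence $\mu=0$. Then $|d|\le\bar u/4<C$, and Lemma \ref{lem:hedge} gives the first assertion. For the converse, let the players mix uniformly at $\mathsf R$, and let the broker set $\mathbb E\beta_i$ equal to minus player $i$'s value of $d$. No one-shot deviation is profitable.
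\end{proof}

Players $1,\dots,n$ thus act as if the game ended at $\mathsf R$, however patient they are. The broker's long-run payoff records what they do on the excursions.

\subsection{Proofs}

In each construction $\mathsf R$ is the state just described, and unspecified payoffs are zero.

\begin{proof}[Proof of Theorem \ref{thm:reversal}]
Let $n=1$ and $S'=\{\mathsf T,\mathsf P\}$. At $\mathsf T$, player 1 works, with payoffs $(-1,1)$, or shirks, with payoffs $(0,0)$. The next state is $\mathsf P$ with probability $1/3$ and $\mathsf R$ otherwise. At $\mathsf P$, the broker chooses $\xi\in\{0,1\}$, payoffs are $(6\xi,0)$, and the next state is $\mathsf R$.

Under $\Pi$, the signal reveals the action at $\mathsf T$ when the next state is $\mathsf P$. Under $\Pi'$, it does so when the next state is $\mathsf R$. In all other cases it is blank. To obtain $p$ from $p'$ at $\mathsf T$, send $(\mathsf R,\text{action})$ to $(\mathsf P,\text{action})$ with probability $1/2$, and send all remaining mass to $(\mathsf R,\text{blank})$. There is no joint garbling in the other direction, because the total variation distance between the distributions under the two actions is $1/3$ for $p$ and $2/3$ for $p'$.

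By Lemma \ref{lem:reset}, player 1's total payoff is bounded, so his average payoff tends to $0$. In every equilibrium, $\mathsf R$ leads to each of $\mathsf T$ and $\mathsf P$ with probability $3/16$. The invariant distribution on $(\mathsf R,\mathsf T,\mathsf P)$ is therefore $(16,3,4)/23$, and the broker's limit payoff lies in $[0,3/23]$.

Under $\Pi'$, player 1's continuation payoff is $0$ whenever his action is revealed. So he always shirks and the broker gets $0$. Under $\Pi$ and $\delta\ge1/2$, let the broker choose $\xi=1$ with probability $1/(2\delta)$ right after work is revealed, and $\xi=0$ otherwise. Player 1 is then indifferent at $\mathsf T$. By Lemma \ref{lem:reset}, any constant probability of work is part of a PPE. This yields the whole segment.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nolimit}]
Write $\epsilon=1-\delta$. For each game we give two sequences of discount factors tending to $1$. Along the first, some PPE gives the broker $1$ at every visit to a state $\mathsf T$ and an expected payoff of $0$ elsewhere. Her average payoff is then bounded away from $0$, since hitting times are bounded. Along the second, she gets at most $0$ in every PPE. This rules out convergence.

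\medskip
(i) Let $n=1$ and $S'=\{\mathsf T,\mathsf D,\mathsf K\}$.
\begin{itemize}
\item At $\mathsf T$, player 1 chooses $l\in\{0,1,2\}$ and pays $c_l$, where $(c_0,c_1,c_2)=(0,\frac18,\frac38)$. The broker gets $1$ if $l=1$. The next state is $\mathsf K$ with probability $l/4$, $\mathsf D$ with probability $c_l$, and $\mathsf R$ otherwise.
\item At $\mathsf D$, payoffs are $(1,0)$ and the next state is $\mathsf R$.
\item At $\mathsf K$, the two players choose $\xi_1,\xi_2\in\{0,1\}$, and payoffs are $(\xi_1(2\xi_2-1),\,-|\xi_1-\xi_2|)$. The state stays at $\mathsf K$ with probability $1/4$ and moves to $\mathsf R$ otherwise.
\end{itemize}
Actions at $\mathsf K$ do not affect the public history, so a stage-game equilibrium is played there. The stage equilibrium payoffs are $(1,0)$, $(0,0)$ and $(0,-\frac12)$. Without public randomization, player 1's total equilibrium payoffs at $\mathsf K$ are therefore exactly
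\[
w=\sum_{k\ge0}(\delta/4)^k\zeta_k,\qquad\zeta_k\in\{0,1\}.
\]
Each of them is attainable with zero payoffs to the broker at $\mathsf K$. Action $l$ at $\mathsf T$ gives player 1 the total payoff $\delta lw/4-c_l\epsilon$. So $l=1$ is optimal if and only if
\[
\epsilon/2\le\delta w\le\epsilon .
\]
If $\epsilon=\frac32\cdot4^{-m}$ with $m$ large, this holds when $\zeta_m=1$ and all other $\zeta_k$ vanish, because $\delta^m\to1$. Now let $\epsilon=3\cdot4^{-m}$ with $m$ large. If $\zeta_k=0$ for all $k<m$, then $\delta w\le\frac43\cdot4^{-m}<\epsilon/2$. Otherwise $\delta w\ge\delta^m4^{1-m}>\epsilon$. So $l=1$ is never played.

\medskip
(ii) Let $n=2$ and $S'=\{\mathsf T,\mathsf D_1,\mathsf D_2,\mathsf K\}$.
\begin{itemize}
\item At $\mathsf T$, players 1 and 2 each accept or reject. If both accept, payoffs are $(-1,19,1)$ and the next state is $\mathsf D_1$. Otherwise the next state is $\mathsf R$.
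\item At $\mathsf D_1$, payoffs are $(1,-38,0)$ and the next state is $\mathsf D_2$. At $\mathsf D_2$, payoffs are $(0,19,0)$ and the next state is $\mathsf K$.
\item At $\mathsf K$, player 2 chooses $j\in\{1,2\}$, and the broker chooses $\xi\in\{0,1\}$ and $\beta\in\{-30,30\}$. Payoffs are $(\xi,\ -54\xi+j\beta,\ (3/2-j)\beta)$. The state stays at $\mathsf K$ with probability $1/4+j/6$ and moves to $\mathsf R$ otherwise.
\end{itemize}
At $\mathsf K$, player 2 faces the game of Lemma \ref{lem:hedge} with $a=-54\,\mathbb E\xi+\delta w_2'/4$ and $d=\delta w_2'/6$, where $w'$ is the total continuation payoff if the state stays at $\mathsf K$. His equilibrium payoff lies between $a$ and $a+2d$. The supremum $\nu$ of its absolute value thus satisfies $\nu\le54+7\nu/12$. So $\nu<130$ and $|d|<30$. Hence $j$ is uniform, the state stays at $\mathsf K$ with probability $1/2$, the broker gets $0$, and
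\[
w_1=\mathbb E\xi+\tfrac\delta2w_1',\qquad w_2=-54\,\mathbb E\xi+\tfrac\delta4w_2' .
\]
The broker is indifferent about $\xi$. Iterating, the total equilibrium payoffs of players 1 and 2 at $\mathsf K$ are exactly
\[
\Big(\sum_{k\ge0}(\delta/2)^k\xi_k,\ \ -54\sum_{k\ge0}(\delta/4)^k\xi_k\Big),\qquad\xi_k\in[0,1].
\]
Since the recursion is linear, this remains true with public randomization.

Rejecting at $\mathsf T$ yields $0$. Joint acceptance yields $-\epsilon+\delta^3w_1$ to player 1 and $19\epsilon^2+\delta^3w_2$ to player 2. Joint acceptance can therefore have positive probability only if some $(\xi_k)$ satisfies
\begin{equation}\label{eq:test}
\sum_k2^{-k}\eta_k\ge\epsilon,\qquad54\sum_k4^{-k}\eta_k\le19\epsilon^2,\qquad\text{where }\eta_k=\delta^{k+3}\xi_k .
\end{equation}
Conversely, if \eqref{eq:test} holds, Lemma \ref{lem:reset} gives a PPE without public randomization in which both always accept.

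Let $\epsilon=0.98\cdot2^{-m}$, and take $\xi_k=1$ for $k>m$ and $\xi_k=0$ otherwise. The first sum is $2^{-m}(1-o(1))$, and the left side of the second inequality is at most $18\cdot4^{-m}<19\epsilon^2$. So \eqref{eq:test} holds for large $m$.

Now let $\epsilon=\frac32\cdot2^{-m}$. Since $\eta_k\in[0,1]$,
\[
\sum_k4^{-k}\eta_k-2^{-m}\sum_k2^{-k}\eta_k\ \ge\ \sum_{k>m}\big(4^{-k}-2^{-m-k}\big)=-\tfrac23\cdot4^{-m}.
\]
The first inequality in \eqref{eq:test} then implies $54\sum_k4^{-k}\eta_k\ge45\cdot4^{-m}=20\epsilon^2$, which contradicts the second. So joint acceptance never occurs, and the broker gets $0$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For generic payoffs, an irreducible stochastic game behaves asymptotically like a repeated game, whatever its public monitoring structure. The limit PPE payoff set exists, is computed by iterated score maximization, and is monotone in the weighted garbling order. For exceptional payoffs, incentives can rest entirely on continuation payoff differences that vanish in the limit, and both existence and monotonicity can fail.

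We do not know whether the limit exists for all payoffs in irreducible two-player games with public randomization, or in irreducible games with perfect monitoring.

\appendix
\section{Appendix: Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

Fix $t$. Let $S_0=\{t\}$ and $S_{n+1}=S_n\cup\{s:q(S_n|s,a)>0\text{ for all }a\}$. If this sequence stopped short of $S$, some pure Markov profile would never leave the remaining states, contrary to Assumption \ref{ass:irr}. So under any strategy profile, $t$ is reached within $|S|$ periods with probability bounded away from zero. This gives $\tau$.

(i) Let $w\in\Eb^\delta(t;u)$. Until $t$ is reached, play a stationary equilibrium of the game in which $t$ is absorbing with flow payoff $w$. Then switch to an equilibrium with payoff $w$. This is a PPE, and its payoff is within $2\tau\|u\|(1-\delta)$ of $w$. The same argument applies to $E^\delta$.

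(ii) Let $b_\delta(s)$ be the average payoffs of a stationary equilibrium. The estimate in (i) shows that $(b_\delta-b_\delta(s_0))/(1-\delta)$ is bounded. Along a subsequence it converges to some $h$, while $b_\delta(s_0)$ converges to some $g$ and the action profiles converge. The limit of the equilibrium conditions says that $(g,h)$ is an anchor.

Suppose $u$ is $V$-valued and $\lambda\perp V$. For any anchor, $\lambda\cdot g=q(\lambda\cdot h)-\lambda\cdot h$ along its stationary profile. Averaging gives $\lambda\cdot g=0$. Then $\lambda\cdot h$ is harmonic for an irreducible chain, hence constant, hence zero.

(iii) We have $u=r+g+h-\delta qh$. Under every strategy profile from $s$, the expected discounted sum of $h-\delta qh$ telescopes to $h(s)$. \qed

\subsection{Proof of Lemma \ref{lem:lower}}\label{app:lower}

If $L=\{0\}$, then $L_\delta=\{0\}$ for $\delta$ near $1$. A scheme exists because $\HH_L(r)\neq\emptyset$, and the approximating schemes are stationary equilibria with payoff $0$. So let $L\ne\{0\}$.

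For each unit vector $\lambda\in L$, choose a $\lambda$-feasible scheme with $\lambda\cdot v>\lambda\cdot c+\rho$. Along any sequence of states and signals, write $x^j=x_{s^j}(s^{j+1},y^j)$. By \eqref{eq:feas}, the partial sums of $\lambda\cdot x^j$ are at most $\max\psi-\min\psi$. So there is $m$ such that, along all sequences,
\begin{equation}\label{eq:block}
\lambda\cdot\Big(m(c+\rho\lambda-v)+\sum_{j<m}x^j\Big)<-1 .
\end{equation}
This inequality persists when $(\lambda,c,v,x)$ moves slightly. By compactness of the unit sphere of $L$, there is a finite list of schemes and block lengths with the following property. For $\delta$ near $1$, each unit vector $\lambda\in L_\delta$ satisfies \eqref{eq:block} with $c_\delta$ and the $L_\delta$-scheme approximating some member of the list.

Take $z^0=c_\delta+\rho'\lambda$ in the ball, with $\lambda\in L_\delta$ a unit vector and $0\le\rho'\le\rho$. Play the corresponding $L_\delta$-scheme for $m$ periods, and update the promised payoff by
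\[
z^{j+1}=z^j+\varepsilon(z^j-v+x^j),\qquad\varepsilon=(1-\delta)/\delta .
\]
The one-shot game in period $j$ is then $z^j+(1-\delta)(r_\delta+px-v)$. So the prescribed profile is an equilibrium of it, with payoff $z^j$. All the $z^j$ lie in $L_\delta$, and
\[
z^m=z^0+\varepsilon\Big(m(z^0-v)+\sum_{j<m}x^j\Big)+O(\varepsilon^2).
\]
By \eqref{eq:block}, $|z^m-c_\delta|^2\le\rho'^2-2\varepsilon\rho'+\kappa\varepsilon^2$, for a constant $\kappa$ that is uniform over the list and the ball. The right side is convex in $\rho'$. For small $\varepsilon$ it is at most $\rho^2$ at both $\rho'=0$ and $\rho'=\rho$. So $z^m$ is again in the ball, and the construction can be repeated. Promised payoffs stay bounded, so the resulting profile is a PPE with payoff $z^0$. \qed

\subsection{Proof of Lemma \ref{lem:upper}}\label{app:upper}

Fix $\lambda$. Let $z_s$ be an extreme point of $\Eb^\delta(s;r)$ that maximizes $\lambda\cdot z$. It is generated by some $(\alpha_s,w_s)$. Let $v$ be the $z_s$ with the smallest score, and put
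\[
x_s(t,y)=v+\frac{\delta w_s(t,y)-z_s}{1-\delta}.
\]
Then $(v,\alpha,x)$ is an $L$-scheme. Both $\lambda\cdot v$ and $\lambda\cdot w_s(t,y)$ are at most $\lambda\cdot z_t$, so \eqref{eq:feas} holds with $\psi(s)=\lambda\cdot z_s/(1-\delta)$. Thus $k_L(\lambda;r)\ge\min_s\lambda\cdot z_s$, which proves the first claim.

Let $\eta=2\tau\|r\|(1-\delta)$, let $z\in\Eb^\delta(s;r)$, and let $c$ be the center of the ball. For $\lambda\in L$, Lemma \ref{lem:basic}(i) gives $\lambda\cdot z\le k_L(\lambda;r)+\eta|\lambda|$. The first claim gives $\lambda\cdot c\le k_L(\lambda;r)-\rho|\lambda|$. Hence $(\rho z+\eta c)/(\rho+\eta)\in\HH_L(r)$, and this point is within $2\|r\|\eta/\rho$ of $z$. \qed

\subsection{Proof of Proposition \ref{prop:parallel}(i)}\label{app:parallel}

We use the basic properties of dimension for semialgebraic sets. It does not increase under semialgebraic maps or under closure. If a semialgebraic map has fibers of dimension at most $d$, then the dimension of its domain exceeds that of its image by at most $d$.

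A one-shot game is a point $G\in(\R^N)^A$, a space of dimension $D=N|A|$. Let $\mathcal N$ be the set of pairs $(G,\alpha)$ such that $\alpha$ is a Nash equilibrium of $G$.

For a nonempty product set $B=\prod_iB_i\subseteq A$, let $X_B$ be the affine space of profiles $\alpha$ in which each $\alpha_i\in\R^{B_i}$ has coordinate sum $1$. Fix $b_i\in B_i$. For $\alpha\in X_B$, let
\[
\Theta_B(G,\alpha)=\big(G_i(a_i,\alpha_{-i})-G_i(b_i,\alpha_{-i})\big)_{i,\ a_i\in B_i\setminus\{b_i\}} .
\]
This vector has $\dim X_B$ coordinates. As $G$ varies, the coordinates belonging to player $i$ are arbitrary and independent multi-affine functions of $\alpha_{-i}$. In particular, their values and gradients at a given point can be prescribed freely.

A \emph{regular point} of $G$ is a pair $(B,\alpha)$ such that $\alpha\in X_B$ is nonnegative, $\Theta_B(G,\alpha)=0$, and $\partial_\alpha\Theta_B(G,\alpha)$ is invertible. Regular points are isolated solutions of polynomial systems, so there are finitely many. By the implicit function theorem, each extends to a unique analytic \emph{branch} of solutions for games near $G$. Call $G$ \emph{tame} if every game near $G$ has a Nash equilibrium on one of these branches.

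\begin{lem}\label{lem:tame}
$\dim\mathcal N\le D$, and the pairs $(G,\alpha^*)\in\mathcal N$ for which $G$ is not tame lie in a semialgebraic set of dimension less than $D$.
\end{lem}

The lemma concerns generic points of the graph $\mathcal N$. These include games with a continuum of equilibria, so it does not follow from the regularity of generic games.

\begin{proof}
Fix the support $B^*$ of $\alpha^*$, and let $m_i=|B^*_i|-1$. The profile $\alpha^*$ has $\sum_im_i$ degrees of freedom. Given $\alpha^*$, the equation $\Theta_{B^*}(G,\alpha^*)=0$ imposes the same number of independent linear conditions on $G$. So these pairs form a set of dimension $D$, from which we may discard semialgebraic subsets of lower dimension. First discard the pairs in which an action outside $B_i^*$ ties with those inside. In the remaining equilibria, $B_i^*$ is exactly player $i$'s set of best replies.

\medskip
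\emph{Case 1: $m_i\le\sum_{j\ne i}m_j$ for all $i$.} Given $\alpha^*$, the Jacobian $\partial_\alpha\Theta_{B^*}$ has zero diagonal blocks of sizes $m_i$, and its other entries are unrestricted. Some matrix with this pattern is invertible, namely the permutation matrix that shifts indices cyclically by $\max_im_i$. So we may discard the pairs with a singular Jacobian. Then $(B^*,\alpha^*)$ is a regular point. Its branch consists of Nash equilibria near $G$, because the remaining equilibrium inequalities are strict.

\medskip
\emph{Case 2: some player, say player 1, has $m_1>n:=\sum_{j\ne1}m_j$.} Let $\mathcal Y$ be the set of pairs $(G,\beta)$ such that $\beta$ is a mixed profile of the other players with support $B^*_{-1}$, and player 1 is indifferent on $B_1^*$ against $\beta$. It is a manifold of dimension $D-(m_1-n)$, on which the payoffs of the players $j\ne1$ are unrestricted.

The indifference conditions of these players at $\alpha^*$ read $C\alpha_1^*=0$, for an $n\times(m_1+1)$ matrix $C$ determined by $(G,\alpha^*_{-1})$. Given $\alpha^*$, the rows of $C$ are arbitrary vectors orthogonal to $\alpha_1^*$. So we may discard the pairs with $\operatorname{rank}C<n$. On the rest, the map $(G,\alpha^*)\mapsto(G,\alpha^*_{-1})\in\mathcal Y$ has fibers of dimension at most $m_1-n$. We may therefore also discard any lower-dimensional semialgebraic subset of $\mathcal Y$.

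Write $n_B=\sum_{j\ne1}(|B_j|-1)$. We may thus assume that $(G,\beta)=(G,\alpha^*_{-1})$ has three properties.
\begin{enumerate}
\item[(P1)] For every $B$, each solution $\alpha\in X_B$ of $\Theta_B(G,\alpha)=0$ with $\alpha_{-1}\ne\beta$ has an invertible Jacobian.
\item[(P2)] If $B_1\subseteq B_1^*$ and $B_j\supseteq B_j^*$ for $j\ne1$, then the $n_B\times|B_1|$ matrix $C_B$ of the indifference conditions of the players $j\ne1$ at $\beta$ has maximal rank.
\item[(P3)] If moreover $|B_1|-1=n_B$, then the derivative at $\beta$ of player 1's coordinates of $\Theta_B$ with respect to $\alpha_{-1}$ is invertible.
\end{enumerate}
Properties (P2) and (P3) are generic because, given $\beta$, the entries of these matrices are unrestricted on $\mathcal Y$. For (P1), view $\alpha_{-1}$ and $\beta$ as vectors in $\R^{A_{-1}}$. They are distinct and have coordinate sum $1$, so they are linearly independent. Player 1's payoffs against $\alpha_{-1}$ can thus be varied freely while those against $\beta$ stay fixed. So $\Theta_B$ is a submersion on $\{(G,\beta,\alpha)\in\mathcal Y\times X_B:\alpha_{-1}\ne\beta\}$, and (P1) is generic by the parametric transversality theorem.

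Now let $G^k\to G$. Choose an equilibrium $\alpha^k$ of $G^k$ such that $\alpha_1^k$ is an extreme point of the polytope
\[
\{\alpha_1:(\alpha_1,\alpha^k_{-1})\text{ is an equilibrium of }G^k\}.
\]
Let $B_1$ be the support of $\alpha_1^k$, and for $j\ne1$ let $B_j$ be the set of all best replies of player $j$. Extremality implies $|B_1|-1\le n_B$. Otherwise $\alpha_1^k$ could be moved in two opposite directions within its support without disturbing the $n_B$ indifference conditions.

Pass to a subsequence on which $B$ is constant and $\alpha^k\to\alpha$. Then $\Theta_B(G,\alpha)=0$. If $\alpha_{-1}\ne\beta$, then $(B,\alpha)$ is regular by (P1).

If $\alpha_{-1}=\beta$, then $B_j\supseteq B_j^*$ for $j\neq1$. Also $B_1\subseteq B_1^*$, because $B_1$ consists of best replies to $\beta$. Since $C_B\alpha_1=0$ and $\alpha_1\ne0$, (P2) gives $|B_1|>n_B$. Hence $|B_1|=n_B+1$, and $\alpha_1$ spans the kernel of $C_B$. So $C_B$ is invertible on the vectors with coordinate sum $0$. The Jacobian has the block form $\left(\begin{smallmatrix}0&P\\C_B&*\end{smallmatrix}\right)$, where $P$ is invertible by (P3). Again $(B,\alpha)$ is regular.

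In both cases $\alpha^k$ lies on the branch of $(B,\alpha)$ for large $k$. Every sequence $G^k\to G$ has such a subsequence, so $G$ is tame.
\end{proof}

Consider now tuples $(G_s,\alpha_s)_s\in\mathcal N^S$. Given a regular point of $G_s$, let $\Phi_s(z)$ be the payoff vector along its branch in the game $G_s+(qz)(\cdot,s)$, for $z\in(\R^N)^S$ near $0$. Let $J_{st}$ be the $N\times N$ derivative of $\Phi_s$ with respect to $z(t)$ at $0$. Adding the same vector to every $z(t)$ adds it to $\Phi_s$, so
\begin{equation}\label{eq:sum}
\sum_tJ_{st}=I .
\end{equation}
Given one regular point for each state, let $J^{-t}$ be the block matrix $(J_{ss'})_{s,s'\ne t}$.

\begin{lem}\label{lem:det}
Outside a semialgebraic subset of $\mathcal N^S$ of dimension less than $D|S|$, the matrix $I-J^{-t}$ is invertible for every $t$ and every choice of regular points.
\end{lem}

\begin{proof}
Let $\mathcal E$ be the linear space of tuples of games in which no player's payoff depends on his own action. Adding $e\in\mathcal E$ to $(G_s)_s$ changes no equilibrium, regular point or branch. For a fixed choice $(B_s,\alpha^0_s)_s$ of regular points, each $J_{st}$ is affine in $e$. So $\det(I-J^{-t})$ is a polynomial in $e$.

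Evaluate it at $e_{s,i}(a)=-G_{s,i}(\alpha^0_{s,i},a_{-i})$. Along the branch $\alpha(z)$ at state $s$, player $i$ is indifferent on $B_{s,i}$. His payoff therefore equals that from playing $\alpha^0_{s,i}$, which is now
\[
\sum_tq\big(t\,|\,s,(\alpha^0_{s,i},\alpha_{-i}(z))\big)\,z_i(t).
\]
Hence $J_{st}=q(t|s,\alpha_s^0)I$. The chain induced by $\alpha^0$ is irreducible, so $I-J^{-t}$ is invertible. The polynomial is thus not identically zero.

The exceptional set is semialgebraic. We have shown that it meets each translate of $\mathcal E$ in $\mathcal N^S$ in finitely many proper algebraic subsets. Since $\mathcal N^S$ is the product of $\mathcal E$ and a semialgebraic set, the exceptional set has dimension less than $\dim\mathcal N^S\le D|S|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:parallel}(i)]
Map $\mathcal N^S$ to the space of payoff functions, which has dimension $D|S|$, by
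\[
(G_s,\alpha_s)_s\ \mapsto\ G-qh,\qquad h(s)=G_s(\alpha_s)-G_{s_0}(\alpha_{s_0}).
\]
Exclude the closure of the image of the tuples that are exceptional in Lemma \ref{lem:tame} at some state, or in Lemma \ref{lem:det}. This is a closed semialgebraic null set. Let $u$ lie outside it, and let $(g,h)$ be an anchor of $u$ with centered payoff $r$. The games $G=u+qh$, with the anchor's equilibria, form a tuple that maps to $u$. So this tuple is not exceptional. Each $r(\cdot,s)$ differs from $G_s$ by a constant. Hence these games are tame and satisfy the conclusion of Lemma \ref{lem:det}. From now on, $\Phi_s$ refers to $r(\cdot,s)$.

Fix $\delta$. Let $L_s=\spn\Eb^\delta(s;r)$ and $\mathcal L=\prod_sL_s$. The set
\[
Z=\frac{\delta}{1-\delta}\prod_t\Eb^\delta(t;r)
\]
is convex, contains $0$ and spans $\mathcal L$. For $z\in Z$, every Nash equilibrium payoff of $(r+qz)(\cdot,s)$ belongs to $\Eb^\delta(s;r)/(1-\delta)$, and hence to $L_s$.

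Let $U$ be a small open ball of $\mathcal L$ around $0$. Then $Z\cap U$ has nonempty interior in $\mathcal L$. By tameness, it is covered by the finitely many sets $\{z\in U:\Phi_s(z)\in L_s\}$, one for each branch at $s$. Each of these is the zero set of an analytic map on $U$, so it is either nowhere dense or all of $U$. Hence some branch satisfies $\Phi_s(U)\subseteq L_s$. Choose such a branch at each state and differentiate at $0$:
\[
J_{st}L_t\subseteq L_s\qquad\text{for all }s,t .
\]

Fix $t$ and $d\in L_t$. The invertible matrix $I-J^{-t}$ maps the subspace $\prod_{s\ne t}L_s$ into itself, so its inverse does too. By \eqref{eq:sum},
\[
(I-J^{-t})(d,\dots,d)=(J_{st}d)_{s\ne t}\in\prod_{s\ne t}L_s .
\]
Therefore $d\in L_s$ for every $s$. Since $t$ and $d$ were arbitrary, all the $L_s$ coincide.
\end{proof}

\end{document}
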